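\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A short proof of the exact null distribution of the exponentiality test based on normalized dynamic survival extropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized dynamic survival extropy (NDSE) is a measure of uncertainty that is constant in time only for exponential lifetimes. Kandpal and Gupta based a test of exponentiality on it and obtained the exact null distribution of their statistic $\widehat{\Delta}^*$ from a theorem of Box on quadratic forms. This note gives a short self-contained proof, valid for every sample size $n\geq3$ and every threshold. The tail probability is written as a telescoping sum, and a linear substitution turns each term into the mean of a linear function of exponential variables. Two coefficients of the statistic coincide, but no limit or derivative is needed to deal with this. The proof also uses no transform, partial fraction expansion, divided difference or simplex volume. It restores a factor missing from the printed formula and leads to an explicit equation for the critical values.
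\end{abstract}

\section{Introduction}

\cite{lad2015} introduced extropy as a dual of Shannon's entropy, and \cite{jahanshahi2020} studied its analogue for survival functions. For a lifetime $X$ with distribution function $F$ and survival function $\bar F$, \cite{kandpal2024} defined the normalized dynamic survival extropy
\begin{equation}
\eta(t)=-\frac12\,\frac{\int_0^t\bar F^2(u)\dd u}{1-\bar F^2(t)},\qquad t>0.
\end{equation}
They proposed a statistic $\widehat\Delta^*$ for testing constant against increasing NDSE. Their main result, Theorem 2.1 of their paper, is the exact null distribution of $\widehat\Delta^*$.

To prove it, they rearrange the statistic into a weighted average $\sum d_iD_i/\sum D_i$, where the $D_i$ are the normalized spacings of the sample. They then quote Theorem 2.4 of \cite{box1954}, as \cite{anis2012} and \cite{sudheesh2015} had done for other tests. Box's theorem rests on expanding a characteristic function in partial fractions and inverting it. Here two of the $d_i$ are equal, so the expansion has a double pole.

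An equivalent problem is to find the volume that a half-space cuts from a simplex; see the survey of \cite{marichal2026}. \cite{ali1973} solved it with characteristic functions and \cite{lasserre2015} with Laplace transforms. \cite{gerber1981} gave an elementary derivation in terms of divided differences, which also yields moments of the slice. The volume can be read from the Hermite--Genocchi formula as well. Closest to this note is the work of \cite{dempster1968} on distinct coefficients. As the survey explains, they gave a derivation through exponential variables and sketched a telescoping decomposition of the slice into signed simplices. Marichal completes the latter argument in his Lemmas 3.4--3.6 and reaches equal coefficients by continuity. To get an explicit formula with two equal coefficients from these results, one passes to a limit or differentiates at the repeated value.

We take the telescoping idea from Dempster and Kleyle. It is an instance of the cone decomposition of \cite{varchenko1987} and \cite{lawrence1991}, and integrating exponentials over cones is also a standard device \citep{barvinok1993}. Our simplification comes from two changes. First, we telescope in the space of the spacings themselves, without normalizing them to lie on a simplex. Each piece is then carried onto the positive orthant by a substitution that leaves the exponential weight unchanged. Second, we keep the repeated coefficient as a linear factor in the density. The term produced elsewhere by the double pole then comes from linearity of expectation.

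Section \ref{sec:test} recalls the test and contains the whole proof of its null distribution. Section \ref{sec:critical} derives critical values and illustrates the correction to the printed formula. We first record the characterization that motivates the test, with a condensed form of the argument of \cite{kandpal2024}. It is not used later.

\begin{theorem}
Suppose that $F(0)<1$ and $F(t)>0$ for all $t>0$. Then $\eta$ is constant exactly when $X$ is exponential.
\end{theorem}

\begin{proof}
Put $A(t)=\int_0^t\bar F^2(u)\dd u$. As $\eta<0$, constancy means that $a\bar F^2=a-A$ on $(0,\infty)$ for some $a>0$. This identity makes $\bar F^2$ continuous, so $A'=\bar F^2$ and $e^{t/a}(a-A(t))$ has derivative zero. Since $A(0)=0$, we get $\bar F^2(t)=e^{-t/a}$. Conversely, this function satisfies the identity.
\end{proof}

\section{The exact test for exponentiality}\label{sec:test}

\subsection{Test statistic}

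Let $X_1,\dots,X_n$, $n\geq3$, be a random sample from a continuous distribution $F$, with sample mean $\bar X$. \cite{kandpal2024} measure departure from exponentiality by $\mathbb E X_1-3\,\mathbb E\min(X_1,X_2,X_3)$. Their estimator and test statistic are
\begin{equation}\label{eq:stat}
\widehat\Delta=\bar X-3\binom n3^{-1}\sum_{i<j<k}\min(X_i,X_j,X_k),
\qquad
\widehat\Delta^*=\frac{\widehat\Delta}{\bar X}.
\end{equation}
They write the minimum with indicators, which gives the same value almost surely. The statistic $\widehat\Delta^*$ does not depend on the scale of the data, and small values lead to rejection.

\subsection{Distribution of the test statistic}

We need one integral. For $g\in\mathbb R^m$, write $s(g)=g_1+\dots+g_m$.

\begin{lemma}\label{lem:integral}
Let $c\in\mathbb R^m$ have distinct coordinates, and put $t_{ij}=c_j/(c_j-c_i)$ for $i\neq j$. Let $v_j$ be the vector with $i$th coordinate $t_{ij}$ for $i\ne j$ and with $s(v_j)=m$. Then, for every linear form $\ell$ on $\mathbb R^m$,
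\begin{equation}\label{eq:integral}
\int_{\{g\in(0,\infty)^m:\ c\cdot g>0\}}\ell(g)\,e^{-s(g)}\dd g
=\sum_{j:\,c_j>0}\ell(v_j)\prod_{i\neq j}t_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Relabel the coordinates so that $c_1<\dots<c_m$, and let $k$ be the number of indices with $c_i\leq0$. Put
\[
B_j=\{g\in\mathbb R^m:\ c\cdot g>0,\ \ g_i>0\text{ for }i\leq j,\ \ g_i<0\text{ for }i>j\}.
\]
The domain in \eqref{eq:integral} is $B_m$. The set $B_k$ is empty, because its sign conditions give $c_ig_i\leq0$ for every $i$. The $B_j$ are disjoint, so telescoping gives
\begin{equation}\label{eq:telescope}
\mathbf 1_{B_m}=\sum_{j=k+1}^m(-1)^{m-j}\,\mathbf 1_{B_{j-1}\cup B_j}.
\end{equation}

Fix $j>k$ and substitute
\begin{equation}\label{eq:subst}
y_i=\Bigl(1-\frac{c_i}{c_j}\Bigr)g_i=\frac{g_i}{t_{ij}}\quad(i\neq j),
\qquad
y_j=g_j+\sum_{i\ne j}\frac{c_i}{c_j}\,g_i=\frac{c\cdot g}{c_j}.
\end{equation}
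Adding these equations gives $s(y)=s(g)$. Since $t_{ij}$ is positive for $i<j$ and negative for $i>j$, the set $B_{j-1}\cup B_j$ is, apart from the hyperplane $g_j=0$, exactly the set where all the $y_i$ are positive. The substitution is triangular when the index $j$ is listed last, so $\mathrm dg=(-1)^{m-j}\prod_{i\neq j}t_{ij}\dd y$. Hence
\[
(-1)^{m-j}\int_{B_{j-1}\cup B_j}\ell(g)\,e^{-s(g)}\dd g
=\Bigl(\prod_{i\neq j}t_{ij}\Bigr)\int_{(0,\infty)^m}\ell(g(y))\,e^{-s(y)}\dd y.
\]
The last integral is the mean of a linear function of standard exponential variables. It therefore converges absolutely and equals $\ell(g(1,\dots,1))=\ell(v_j)$. Summing over $j$ and using \eqref{eq:telescope} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$, $n\geq3$, be independent exponential variables with a common mean. For real $x$, put
\begin{equation}\label{eq:d}
d_i=1-\frac{3(n-i)(n-i-1)}{(n-1)(n-2)}\quad(1\leq i\leq n),
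\qquad
\mu_1=\sum_{i=1}^{n-2}\frac{x-d_i}{d_{n-1}-d_i},
\end{equation}
so that $-2=d_1<\dots<d_{n-1}=d_n=1$. Then
\begin{equation}\label{eq:main}
P(\widehat\Delta^*>x)
=\sum_{j=1}^{n-2}\mathbf 1_{\{x\leq d_j\}}\prod_{\substack{i=1\\ i\neq j}}^{n}\frac{d_j-x}{d_j-d_i}
+\mathbf 1_{\{x\leq d_{n-1}\}}\,(1+\mu_1)\prod_{i=1}^{n-2}\frac{d_{n-1}-x}{d_{n-1}-d_i}.
\end{equation}
\end{theorem}

\begin{proof}
We may take the mean to be one. Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics, let $X_{(0)}=0$, and put $D_i=(n-i+1)(X_{(i)}-X_{(i-1)})$. The order statistics have density $n!\,e^{-(u_1+\dots+u_n)}$ on $0<u_1<\dots<u_n$. Passing to the $D_i$ maps this region onto $(0,\infty)^n$, preserves the sum of the coordinates and has determinant $n!$. This proves the classical fact that the $D_i$ are independent standard exponential variables \citep[see][]{renyi1953}.

The gap $X_{(i)}-X_{(i-1)}$ contributes to the minimum of a triple exactly when all three ranks are at least $i$. There are $\binom{n-i+1}{3}$ such triples, so \eqref{eq:stat} gives
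\[
n\bar X=\sum_{i=1}^nD_i,
\qquad
n\widehat\Delta=\sum_{i=1}^n\left(1-\frac{3n\binom{n-i+1}3}{(n-i+1)\binom n3}\right)D_i=\sum_{i=1}^nd_iD_i.
\]

As in \cite{kandpal2024}, merge the two spacings with equal coefficients. With $m=n-1$, the vector $G=(D_1,\dots,D_{n-2},D_{n-1}+D_n)$ has density $g_me^{-s(g)}$ on $(0,\infty)^m$. The event $\widehat\Delta^*>x$ is $c\cdot G>0$, where $c_i=d_i-x$. Its probability is therefore given by Lemma \ref{lem:integral}, with $\ell(g)=g_m$ and $t_{ij}=(d_j-x)/(d_j-d_i)$. By the definition of $v_j$,
\[
\ell(v_j)=t_{mj}=\frac{d_j-x}{d_j-d_n}\quad(j<m),
\qquad
\ell(v_m)=1+\sum_{i<m}(1-t_{im})=1+\mu_1.
\]
This is \eqref{eq:main}, because a term with $d_j=x$ is zero.
\end{proof}

\begin{remark}\label{rem:correction}
The $d_i$ are the numbers $d_{i,n}$ of \cite{kandpal2024}, since
\[
(3i-3n+6)(n-i+1)=6-3(n-i)(n-i-1).
\]
Formula \eqref{eq:main} differs from their formula (2.5) in one place: their first product stops at $i=n-1$. The factor with $i=n$ is necessary, as Example \ref{ex:four} shows.
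\end{remark}

\section{Critical values and numerical examples}\label{sec:critical}

The test rejects in the lower tail, where the same lemma gives a more explicit expression. Write $u_+=\max(u,0)$.

\begin{corollary}\label{cor:lower}
In the setting of Theorem \ref{thm:main}, let $x\leq1$ and $z=(n-1)(n-2)(1-x)/3$. Then
\begin{equation}\label{eq:lower}
P(\widehat\Delta^*\leq x)
=\sum_{r=2}^{n-1}\frac{(-1)^{n-1-r}\,(2r-1)\,\bigl(r(r-1)-z\bigr)_+^{\,n-1}}{r(r-1)\,(n-1-r)!\,(n+r-2)!}.
\end{equation}
\end{corollary}

\begin{proof}
The event $c\cdot G=0$ has probability zero. Apply Lemma \ref{lem:integral} to $-c$, which changes neither $t_{ij}$ nor $v_j$. As $x\leq d_{n-1}$, the index $j=n-1$ does not occur, and
\[
P(\widehat\Delta^*\leq x)=\sum_{j:\,d_j<x}\ \prod_{\substack{i=1\\i\neq j}}^n\frac{d_j-x}{d_j-d_i}.
\]
Put $r=n-j$ and $q=n-i$. The condition $d_j<x$ becomes $r(r-1)>z$, and the factor with index $i$ becomes $\bigl(r(r-1)-z\bigr)/\bigl((r-q)(r+q-1)\bigr)$. The products over $0\leq q\leq n-1$, $q\neq r$, are
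\[
\prod(r-q)=(-1)^{n-1-r}\,r!\,(n-1-r)!,
\qquad
\prod(r+q-1)=\frac{(n+r-2)!}{(2r-1)\,(r-2)!},
\]
which gives \eqref{eq:lower}.
\end{proof}

The critical value at level $\alpha$ is found by setting \eqref{eq:lower} equal to $\alpha$. For $-2\leq x\leq d_2$ only the term $r=n-1$ is present. For $n=3,4,5$ it equals $(x+2)^2/9$, $(x+2)^3/18$ and $4(x+2)^4/135$, respectively. Table \ref{tab:critical} compares the resulting critical values with those that \cite{kandpal2024} obtained by simulation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Exact critical values (rounded) and simulated critical values of $\widehat\Delta^*$}
\label{tab:critical}
\vspace{6pt}
\begin{tabular}{c|cc|cc}
\hline
 & \multicolumn{2}{c|}{$\alpha=0.01$} & \multicolumn{2}{c}{$\alpha=0.05$}\\
$n$ & exact & simulated & exact & simulated\\
\hline
3 & $-1.70000$ & $-1.71190$ & $-1.32918$ & $-1.32316$\\
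4 & $-1.43538$ & $-1.43511$ & $-1.03451$ & $-1.03571$\\
5 & $-1.23780$ & $-1.23650$ & $-0.86025$ & $-0.85287$\\
\hline
\end{tabular}
\end{table}

\begin{example}\label{ex:four}
Let $n=4$ and $x=-1$. Then $(d_1,d_2,d_3,d_4)=(-2,0,1,1)$ and $\mu_1=-2/3$, so \eqref{eq:main} gives
\[
P(\widehat\Delta^*>-1)=\frac12+\frac49=\frac{17}{18}.
\]
This agrees with the lower tail $1/18$ from \eqref{eq:lower}. Without the factor discussed in Remark \ref{rem:correction}, the value would be $-\frac12+\frac49=-\frac1{18}$, which is not a probability.
\end{example}

\section{Conclusion}

The exact null distribution of the NDSE statistic follows from a count of triples, the telescoping sum \eqref{eq:telescope} and the substitution \eqref{eq:subst}. The repeated coefficient enters only through the linear factor $g_m$ in the density. The values of this factor at the points $v_j$ account both for the multiplier $1+\mu_1$ and for the factor missing from the original statement. The critical values of \cite{kandpal2024} were simulated, so the correction does not affect them.

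\end{document}
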